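# Fast-Forwarding Stopping Rules for Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $M$ be a Markov chain on $n$ states, given by a list of its $m$ transitions, and let $t$ be a deadline. We show that the expected outcome of running $M$ for $t$ steps can be found in time nearly linear in $m$ and polylogarithmic in $t$. For a reward $f$ with values in $[0,1]$, a randomized algorithm computes every entry of $M^tf$ to within $\varepsilon$, using $(m+n\varepsilon^{-4})\log^{O(1)}(mt/\varepsilon)$ arithmetic operations. The chain need not be reversible, irreducible or rapidly mixing.

The same bound holds for evaluating any given *window rule* with deadline $t$. This class contains the threshold, filling and local rules of Lovász and Winkler, cut off at time $t$.

We also solve the finite-horizon optimal stopping problem, for time-independent rewards in $[0,1]$. In $(m\varepsilon^{-1}+n\varepsilon^{-4})\log^{O(1)}(mt/\varepsilon)$ operations we find, with high probability, a threshold rule that is within $\varepsilon$ of optimal for all starting states and all deadlines up to $t$.

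Making the dependence on $\varepsilon$ polylogarithmic in the first result would give an almost quadratic algorithm for detecting triangles in dense graphs.

## 1 Introduction

Lovász and Winkler [10] showed that the optimal rules for stopping a Markov chain at a prescribed distribution are governed by linear equations. Such equations can now be solved in nearly linear time [1, 7, 8], with only polylogarithmic dependence on the hitting times. So if a rule looks only at the current state, we can work out what it will do much faster than we can run it.

Several of the rules in [10] also look at a clock. The threshold rule stops at a state if it arrives late, and the filling rule stops if it arrives early. The most familiar rule of all just counts $t$ steps. The linear equations for these rules have an unknown for every state and every time, and the question of this paper is whether that cost can be avoided.

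For general chains, as far as we know, this was open even for the rule that counts steps. The vector $M^tf$ can be computed in about $mt$ operations by iteration, in $n^\omega\log t$ by squaring ($\omega$ being the exponent of matrix multiplication), or in about $mn$ by Krylov methods in the manner of [16]. All of these are at least quadratic when $t\ge n$. For optimal stopping with a deadline, backward induction takes $mt$ operations, and the sampling methods of [14] are also polynomial in $t$.

More is known for reversible chains. The heat kernel can be applied in nearly linear time [11], and the obstacle problem, which corresponds to stopping without a deadline, can be solved in nearly linear time [5]. Both results depend on symmetry.

The closest work is that of Ahmadinejad, Peebles, Pyne, Sidford and Vadhan [2], who construct sparse spectral approximations to powers of directed chains. These give estimates for a walk started from the stationary distribution $\pi$. Converting an error in $L^2(\pi)$ to an error at one starting state $s$ loses a factor $\pi_s^{-1/2}$, and compensating for this makes the approximation quadratic in size.

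We remove that loss. For an arbitrary explicitly given chain and a reward in $[0,1]$, we compute the expected reward from *every* starting state, to additive error $\varepsilon$, in time $(m+n\varepsilon^{-4})\log^{O(1)}(mt/\varepsilon)$. This is Theorem 5.1. It applies to each of the clock-watching rules just mentioned, given its thresholds and a deadline $t$. In Section 6 we use it to find a nearly optimal rule for collecting a bounded reward before a deadline. Section 7 gives evidence that a polynomial dependence on $1/\varepsilon$ is needed.

The algorithm maintains a small weighted table of long walks, and repeatedly joins them in pairs and thins them out. This outline is borrowed. Alternating squaring with sparsification comes from Peng and Spielman [12], thinning along even cycles from Chu et al. [6], and its use inside expanders for directed walks from [2]. We add a device that protects the walks most likely to be stopped.

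The main new ingredient is the analysis in Section 3. It charges the error of each step to the loss of entropy of the walk and to the variance of its conditional expected reward. The totals of these two quantities are logarithmic and bounded, respectively. A budget of a similar kind appears in the work of Braverman et al. [3] on regular branching programs.

## 2 Notation and Preliminaries

The chain has state space $S$, with $|S|=n$. It is given by $m$ arcs with their probabilities, and parallel arcs are allowed. Its transition matrix is $M$. We fix an integer $t\ge1$ and an accuracy $0<\varepsilon<1/2$, and put
$$L=\max\{L_0,\ \log(2mt/\varepsilon)\},$$
where $L_0$ is a sufficiently large constant.

Time is counted in operations on real numbers, including rounding, $\exp$, $\log$ and drawing a uniform random number. "With high probability" means with probability at least $1-(\varepsilon/nL)^c$, for any constant $c\ge1$ fixed in advance. We make no attempt to economize on powers of $L$.

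**Definition.** A *window rule* assigns to each arc $a$ two integers $\mathrm{lo}(a)\ge1$ and $\mathrm{hi}(a)\le t$. The *window* $I(a)$ is the set of integers $r$ with $\mathrm{lo}(a)\le r\le\mathrm{hi}(a)$; it may be empty. When the walk is at $j$ with $r$ steps left, it draws the next arc $a$. If $r\in I(a)$, it crosses $a$ and has $r-1$ steps left. Otherwise it stops at $j$.

A *reward* is a function $f:S\times\{0,\dots,t\}\to[0,1]$; stopping at $j$ with $r$ steps left earns $f(j,r)$. The *value* $v(i,k)$ is the expected reward when we start at $i$ with $k\le t$ steps left.

If every window is $\{1,\dots,t\}$, the rule takes exactly $k$ steps. Giving empty windows to the arcs leaving a set $A$ makes it stop on hitting $A$. With $k=t$, the threshold rules of [10] use the lower ends of the windows, and the filling rule uses the upper ends.

Independent randomization at each visit is expressed by splitting an arc into parallel copies with different windows. This covers fractional thresholds and the local rule. In each case the rule is cut off after $t$ steps.

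We use three known results.

**Linear systems** ([1, Theorem 2], with the solver of [7]). Let $A\ge0$ be an $n\times n$ matrix with at most $m$ nonzero entries, $m\ge n$, and spectral radius less than $s$. Let $K$ bound the $1$-norm and the $\infty$-norm of $s(sI-A)^{-1}$. A randomized algorithm solves a system in $sI-A$ to relative residual $\delta$ in time $m\log^{O(1)}(nK/\delta)$.

The residual can be checked and the algorithm repeated. So in time $mL^{O(1)}$ we find, with high probability, a row vector $\nu$ such that all entries of $\nu((1+1/t)I-M)$ lie in $[1/2,3/2]$. Expanding the inverse as a geometric series gives
$$\nu_i\ge\tfrac14,\qquad \sum_i\nu_i\le2nt,\qquad \nu M\le e^{1/t}\nu. \tag{1}$$
This vector will take the place of the stationary distribution.

**Expander decomposition** [13]. Given a multigraph with $N$ edges, one can partition its vertices in time $N\log^{O(1)}N$ so that at most half the edges join different parts, and each part induces a graph of conductance $\Omega(\log^{-3}N)$. The failure probability is an arbitrarily small fixed power of $N$, that is, $N^{-C}$ for any constant $C$.

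**Matrix concentration** [15, Theorems 1.3 and 1.5]. Consider $n_1\times n_2$ matrices. If the $\xi_c$ are independent fair signs and both $\|\sum A_cA_c^T\|$ and $\|\sum A_c^TA_c\|$ are at most $\sigma^2$, then
$$\Pr\Big(\Big\|\sum_c\xi_cA_c\Big\|>\eta\Big)\le(n_1+n_2)\,e^{-\eta^2/2\sigma^2}. \tag{2}$$
If $Y_1,\dots,Y_d$ are independent, have mean zero and have norm at most $2$, then
$$\Pr\Big(\Big\|\frac1d\sum_jY_j\Big\|>\eta\Big)\le(n_1+n_2)\,e^{-\eta^2d/32}. \tag{3}$$

## 3 Flows and Entropy

A *flow* $F$ is a nonnegative weighting of the arcs of a finite directed multigraph. We write $\nu_x$ for the weight leaving $x$, assumed positive, and $\nu'_x$ for the weight entering $x$. We put $|\nu|=\sum_x\nu_x$. The flow has *excess* at most $\gamma\ge0$ if $\nu'_x\le e^\gamma\nu_x$ for all $x$. In a sum over arcs $e$, the letters $x$ and $y$ always denote the tail and head of $e$.

A *game* consists of a starting node $s$, sets of arcs $K_0,\dots,K_{N-1}$, and payoffs $\rho_u(e)\in[0,1]$ for $e\in K_u$. At step $u$ a walker at $x$ chooses an outgoing arc $e$ with probability $F_e/\nu_x$. If $e\in K_u$, the game ends with payoff $\rho_u(e)$. Otherwise the walker moves to $y$. We consider only games that surely end within $N$ steps, under each flow being used. Put
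$$\Lambda=1+\gamma N+\log(N|\nu|/\nu_s).$$

The first lemma says that the density of the walker changes little along arcs, in total over the whole game.

**Lemma 3.1** *Let $F$ have excess at most $\gamma$, and let $\nu_xh_u(x)$ be the probability that the walker is still playing, and at $x$, just before step $u$. There are functions $b_u\ge0$ such that*
$$\sum_u\sum_eF_e\Big(\sqrt{h_u(x)}-\sqrt{b_u(y)}\Big)^2\le2\Lambda .$$

**Proof.** Let $a_u(e)$ be $0$ if $e\in K_u$ and $h_u(x)$ otherwise. Let $b_u(y)$ be the $F$-weighted average of $a_u$ over the arcs entering $y$, or $0$ if $\nu'_y=0$. Then $\nu'_yb_u(y)=\nu_yh_{u+1}(y)$, and so $b_u\ge e^{-\gamma}h_{u+1}$.

Write $\Phi_u=\sum_x\nu_xh_u(x)\log h_u(x)$. From the inequality $(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$ we get
$$\begin{aligned}\sum_eF_e\Big(\sqrt{a_u(e)}-\sqrt{b_u(y)}\Big)^2&\le\sum_eF_e\,a_u(e)\log a_u(e)-\sum_y\nu'_y\,b_u(y)\log b_u(y)\\&\le\Phi_u-\Phi_{u+1}+\gamma+\sum_{e\in K_u}F_e\,h_u(x)\log\frac1{h_u(x)} .\end{aligned}$$

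Now sum over $u$. We have $\Phi_0=\log(1/\nu_s)$ and $\Phi_N=0$. Since the game ends exactly once,
$$\sum_u\sum_{e\in K_u}F_e\,h_u(x)=1. \tag{4}$$
By Jensen's inequality, the last terms therefore add up to at most $\log(N|\nu|)$. The whole sum is thus at most $\Lambda-1$.

Finally replace $a_u(e)$ by $h_u(x)$, using $(\alpha+\beta)^2\le2\alpha^2+2\beta^2$ and (4). □

We now describe the changes we shall make to a flow. A *piece* is a set $X$ of arcs, viewed as a weighted bipartite graph with tails on one side and heads on the other. A node that is both a tail and a head gives two vertices.

Let $\deg$ denote weighted degree within the piece. The piece has *gap* at least $\lambda$ if every function $\psi$ on its vertices, with $\deg$-weighted mean $\bar\psi$, satisfies
$$\sum_{e\in X}F_e(\psi_x-\psi_y)^2\ge\lambda\sum_z\deg(z)(\psi_z-\bar\psi)^2 . \tag{5}$$

**Definition.** A flow $\tilde F=F+D$ is a *$(\lambda,\eta)$-perturbation* of $F$ if $D$ vanishes outside a family of arc-disjoint pieces, each of which has these properties:

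(a) it has the same degrees under $F$ and $\tilde F$;

(b) it has gap at least $\lambda$ under $F$;

(c) for all functions $\alpha$ on its tails and $\beta$ on its heads,
$$\Big|\sum_{e\in X}D_e\alpha_x\beta_y\Big|\le\eta\Big(\sum_x\deg(x)\alpha_x^2\Big)^{1/2}\Big(\sum_y\deg(y)\beta_y^2\Big)^{1/2}.$$

A function $a$ from the arcs to $[-1,1]$ is *well sampled at step $u$* if, for every node $x$ and every piece $X$,
$$\Big|\sum_{e\in X\text{ leaving }x}D_ea_e\Big|\le\eta\deg(x),\qquad\Big|\sum_{e\in K_u\text{ leaving }x}D_ea_e\Big|\le\eta\sum_{e\in K_u\text{ leaving }x}F_e . \tag{6}$$

Let $v_u(x)$ be the expected payoff under $F$ for a walker at $x$ just before step $u$, with $v_N=0$. Let $\phi_u(e)$ be $\rho_u(e)$ if $e\in K_u$, and $v_{u+1}(y)$ otherwise. The *test functions* of step $u$ are
$$1,\qquad v_{u+1}(y)^p,\qquad \phi_u(e)^p-v_{u+1}(y)^p\qquad(p=1,2).$$
They depend on $F$ and on the game, but not on $\tilde F$. They are used only in the analysis.

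**Lemma 3.2** *Let $F$ have excess at most $\gamma$, and let $\tilde F$ be a $(\lambda,\eta)$-perturbation of $F$, where $8\eta\le\lambda\le1$. Suppose that the test functions of each step are well sampled at that step. Then the expected payoffs under $F$ and $\tilde F$ differ by at most $84\eta\Lambda/\lambda^2$.*

**Proof.** By (a), the two flows have the same $\nu$ and $\nu'$. Let $h_u$ and $b_u$ be given by Lemma 3.1 for the flow $\tilde F$, and let $Z$ be the payoff under $\tilde F$. For $p=1,2$ put
$$R_p=\sum_u\sum_eD_e\,h_u(x)\,\phi_u(e)^p,$$
and put
$$Q=\sum_u\sum_eF_e\,h_u(x)\big(\phi_u(e)-v_u(x)\big)^2 .$$

The following sum telescopes:
$$\sum_u\Big(\sum_e\tilde F_e\,h_u(x)\phi_u(e)^p-\sum_x\nu_xh_u(x)v_u(x)^p\Big)=\mathrm EZ^p-v_0(s)^p .$$
Now $v_u(x)$ is the $F$-average of $\phi_u$ over the arcs leaving $x$. So the cases $p=1$ and $p=2$ give
$$R_1=\mathrm EZ-v_0(s),\qquad Q\le1+|R_2| . \tag{7}$$
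We must bound $R_1$, and we bound $R_2$ along with it.

First consider the arcs that end the game. By (6) for the function $1$, and (4) for $\tilde F$,
$$\sum_u\sum_{e\in K_u}F_e\,h_u(x)\le\frac1{1-\eta}\le2 . \tag{8}$$
The function $\phi_u(e)^p-v_{u+1}(y)^p$ vanishes off $K_u$. Hence, by (6) and (8), replacing $\phi_u(e)^p$ by $v_{u+1}(y)^p$ changes $R_p$ by at most $2\eta$. Also, if we write $\Delta_u(e)=v_{u+1}(y)-v_u(x)$, then
$$\sum_u\sum_eF_e\,h_u(x)\Delta_u(e)^2\le Q+2\le3+|R_2| . \tag{9}$$

Next fix a step $u$ and a piece $X$, and put $g=\sqrt{h_u}$. By (a) and (c), replacing $F$ by $\tilde F$ changes the left side of (5) by
$$2\Big|\sum_{e\in X}D_e(\psi_x-\bar\psi)(\psi_y-\bar\psi)\Big|\le\eta\sum_z\deg(z)(\psi_z-\bar\psi)^2 .$$
So $X$ has gap at least $\lambda/2$ under $\tilde F$. Apply this to the function equal to $g$ on tails and $\sqrt{b_u}$ on heads, and let $c\ge0$ be its mean. We get
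$$G:=\sum_x\deg(x)(g_x-c)^2\le\frac2\lambda\sum_{e\in X}\tilde F_e\Big(g_x-\sqrt{b_u(y)}\Big)^2 . \tag{10}$$

Apply (5), under $F$, to the function equal to $v_u$ on tails and $v_{u+1}$ on heads, and let $\bar v\in[0,1]$ be its mean. Put $W=\sum_y\deg(y)(v_{u+1}(y)-\bar v)^2$. Since $c^2\le2g_x^2+2(g_x-c)^2$ and $|\Delta_u|\le1$,
$$c^2W\le\frac1\lambda\sum_{e\in X}F_e\,c^2\Delta_u(e)^2\le\frac2\lambda\Big(G+\sum_{e\in X}F_e\,h_u(x)\Delta_u(e)^2\Big). \tag{11}$$

Now expand $g_x^2=c^2+2c(g_x-c)+(g_x-c)^2$. By (a), the sum of $D$ over $X$ against any function of the head alone, or of the tail alone, is zero. Therefore
$$\begin{aligned}\sum_{e\in X}D_e\,h_u(x)v_{u+1}(y)^p={}&2c\sum_{e\in X}D_e(g_x-c)\big(v_{u+1}(y)^p-\bar v^p\big)\\&+\sum_{e\in X}D_e(g_x-c)^2v_{u+1}(y)^p .\end{aligned}$$
We have $|v_{u+1}^p-\bar v^p|\le2|v_{u+1}-\bar v|$. So by (c) the first term has absolute value at most $4\eta c\sqrt{GW}\le2\eta(G+c^2W)$. By (6) the second has absolute value at most $\eta G$. By (11), the two together are at most
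$$\frac{7\eta}\lambda\,G+\frac{4\eta}\lambda\sum_{e\in X}F_e\,h_u(x)\Delta_u(e)^2 .$$

Sum over pieces and steps. By (10) and Lemma 3.1, the quantities $G$ add up to at most $4\Lambda/\lambda$. Using (9), we obtain for $p=1,2$
$$|R_p|\le2\eta+\frac{28\eta\Lambda}{\lambda^2}+\frac{4\eta}\lambda\big(3+|R_2|\big)\le\frac{42\eta\Lambda}{\lambda^2}+\frac{|R_2|}2 .$$
Take $p=2$ and then $p=1$, and use (7). □

## 4 Tables of Walks

Fix a window rule and a reward $f$. The algorithms of this section do not look at $f$.

A *segment* of length $B$ is a sequence $e=(a_0,\dots,a_{B-1})$ of consecutive arcs of the chain. Put
$$\mathrm{lo}(e)=\max_j\big(j+\mathrm{lo}(a_j)\big),\qquad\mathrm{hi}(e)=\min_j\big(j+\mathrm{hi}(a_j)\big),$$
and let $I(e)$ be the window with these ends. A walk that begins $e$ with $r$ steps left gets through it if and only if $r\in I(e)$. Note that $\mathrm{lo}(e)\ge B$.

Our lengths will be powers of two. We store a segment as its two end states, its window, and pointers to its two halves. Two segments can then be concatenated in constant time. For a given $r$, the place where the rule stops inside a segment is found by descending through the halves, in time $O(\log B)$.

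A *table* of length $B$ is a flow on $S$ whose arcs are segments of length $B$. It defines a random walk: from the current state choose a segment in proportion to its weight, follow it, and repeat. The *values* of the table are the expected rewards when our rule is applied to this walk, one for each $i\in S$ and $k\le t$. Each is the expected payoff of a game, with
$$N=\lfloor k/B\rfloor+1,\qquad K_u=\{e:\ k-uB\notin I(e)\}.$$

Call a table *admissible* if it has $e^{O(L)}$ segments, length $B\le2t$, excess at most $2B/t$, all $\nu_x\ge1/8$, and $|\nu|\le2nt$. All its games then have $\Lambda=O(L)$. We set
$$\eta=\varepsilon L^{-17},\qquad d=\lceil L^2/\eta^2\rceil .$$

**Lemma 4.1 (Joining)** *Given an admissible table of length $B\le t$, with $P$ segments and excess at most $\gamma$, we can construct in time $dPL^{O(1)}$ a table of length $2B$ with at most $2dP$ segments, the same $\nu$, and excess at most $2\gamma$. With high probability all values change by $O(\eta L)$.*

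**Proof.** Consider a state $z$ with $\nu'_z>0$. Give each segment $e$ entering $z$ the mass $\alpha_e=F_e$. Give each segment $e'$ leaving $z$ the mass $\beta_{e'}=F_{e'}\nu'_z/\nu_z$. Both families have total mass $\nu'_z$. The table in which the concatenation $ee'$ has weight $\alpha_e\beta_{e'}/\nu'_z$ defines the same walk as before, and has excess at most $2\gamma$, but it may be too large.

Take two circles of circumference $\nu'_z$. Divide one into intervals of lengths $\alpha_e$ and the other into intervals of lengths $\beta_{e'}$. Superimpose them with a uniformly random rotation, and record the length of each overlap.

The resulting matrix has row sums $\alpha$, column sums $\beta$, and expectation $(\alpha_e\beta_{e'}/\nu'_z)$. It has no more nonzero entries than there are intervals. We average $d$ independent such matrices and use the entries as the weights of the concatenations. Doing this for each $z$ gives a table of the stated size and excess.

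To compare values, form a flow with the nodes of $S$ and two more nodes $e^-,e^+$ for each segment $e$, omitting nodes of mass zero. It has three kinds of arcs:

- from the first state of $e$ to $e^-$, with weight $\alpha_e$;
- a *junction* from $e^-$ to $e'^+$ whenever $e$ enters and $e'$ leaves the same state $z$, with weight $\alpha_e\beta_{e'}/\nu'_z$;
- from $e'^+$ to the last state of $e'$, with weight $\beta_{e'}$.

Arcs of the first and third kinds carry the segments $e$ and $e'$, and they end the game when the rule stops inside those segments. Junctions never end it. Each old value is thus the expected payoff of a game with at most $3(\lfloor t/2B\rfloor+1)$ steps. The flow has excess at most $2\gamma$ and total weight at most $6nt$, so $\Lambda=O(L)$. The new values arise by giving the junctions their random weights.

The junctions at each $z$ form a piece, and (a) holds by construction. Its weight matrix has rank one, so it has gap at least $1$.

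Divide the $(e,e')$ entry of one overlap matrix by $\sqrt{\alpha_e\beta_{e'}}$. By Cauchy–Schwarz, the result has norm at most $1$. So by (3), property (c) fails with probability at most $e^{O(L)-L^2/32}$.

For a fixed test function, the first inequality of (6) fails at a given node with probability at most $2e^{-L^2/2}$, by Hoeffding's inequality. The second is trivial, since $D=0$ on arcs that can end the game.

There are only $e^{O(L)}$ pieces, nodes, games and steps. A union bound and Lemma 3.2 finish the proof. □

**Lemma 4.2 (Thinning)** *Given an admissible table with $P$ segments, whose weights are integer multiples of some $\xi\ge e^{-O(L)}$, we can construct in time $PL^{O(1)}$ a table with $O(ndL)$ segments and the same length, $\nu$ and $\nu'$. With high probability all values change by $O(\eta L^{15})$.*

**Proof.** Using binary expansions, split each segment into parallel copies with weights of the form $2^j\xi$. There are $O(L)$ weight classes. We treat them in increasing order, and perform the following *round* as long as the current class has more than $24nd$ segments.

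Let the class consist of $P'$ segments of weight $w$. View it as a bipartite multigraph on two copies of $S$, and find an expander decomposition. The induced subgraphs are our pieces. By Cheeger's inequality they have gap at least $\lambda=\Omega(L^{-6})$. *Freeze* the following segments of the class:

1. those between different parts;
2. those with an end that meets fewer than $d$ segments of its piece;
3. for each state $x$, among the segments of the class leaving $x$, the $d$ with largest $\mathrm{lo}$ and the $d$ with smallest $\mathrm{hi}$ (all of them, if there are fewer than $d$).

By depth-first search, split the unfrozen segments into a forest and edge-disjoint simple cycles, possibly of length two. Each cycle is even and lies in one piece. For each cycle toss an independent coin to choose one of its two perfect matchings. Double the weights on that matching, and delete the other.

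At most $P'/2+4nd$ segments are frozen, and at most $2n$ lie in the forest. So at least $P'/4$ leave the class. The total number of segments never increases, and hence there are $O(L)$ rounds for each class. This gives the bounds on time and size.

The decomposition is applied only to graphs with more than $nd\ge nL/\varepsilon$ edges, so with high probability it always succeeds. It remains to show that a round changes the values by $O(\eta L^{13})$. We condition on everything that precedes its coin tosses and check the hypotheses of Lemma 3.2. Properties (a) and (b) are clear.

For (c), let $C_c$ be the signed tail-by-head matrix of a cycle $c$. It is a difference of two partial permutation matrices, so $\|C_c\|\le2$. Let $T$ and $T'$ be the diagonal matrices that count the segments of the piece at its tails and heads. Put $A_c=T^{-1/2}C_cT'^{-1/2}$. Property (c) says that the randomly signed sum of the $A_c$ has norm at most $\eta$.

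By item 2, we have $C_cT'^{-1}C_c^T\preceq(4/d)\Pi_c$, where $\Pi_c$ is the coordinate projection onto the tails in $c$. Also $\sum_c\Pi_c\preceq T/2$. Hence $\|\sum_cA_cA_c^T\|\le2/d$, and likewise $\|\sum_cA_c^TA_c\|\le2/d$. By (2), property (c) fails with probability at most $2ne^{-L^2/4}$.

For (6), let $Y$ be any set of $q$ segments of the class leaving one state $x$, and fix a function $a$ with values in $[-1,1]$. A simple cycle contains at most two members of $Y$. So $\sum_{e\in Y}D_ea_e$ is a sum of independent signs whose squared coefficients total at most $2w^2q$, and
$$\Pr\Big(\Big|\sum_{e\in Y}D_ea_e\Big|>\eta wq\Big)\le2e^{-\eta^2q/4}.$$
If all of $Y$ is frozen, the sum is zero. Otherwise we claim that $q\ge d$ for both of the sets that occur in (6).

For the segments of a piece leaving $x$, this follows from item 2. For the segments of $K_u$ leaving $x$, put $r=k-uB$. An unfrozen member $e$ of $Y$ has $r<\mathrm{lo}(e)$ or $r>\mathrm{hi}(e)$. The same inequality then holds for $d$ of the segments frozen in item 3, so these also belong to $Y$.

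Thus each instance of (6) fails with probability at most $2e^{-L^2/4}$. A union bound and Lemma 3.2 show that the round changes all values by $O(\eta\Lambda/\lambda^2)=O(\eta L^{13})$. □

## 5 Fast-Forwarding a Rule

**Theorem 5.1** *Given a Markov chain and a window rule, we can construct in time $(m+n\varepsilon^{-4})L^{O(1)}$, for every state $i$, a list of $\lceil L^2/\varepsilon^2\rceil$ segments that start at $i$ and have length greater than $t$. For each reward $f$ fixed in advance, the following holds with high probability: for all $i\in S$ and $k\le t$, the average reward of the rule over the list of $i$, started with $k$ steps left, is within $\varepsilon$ of $v(i,k)$.*

*Each such average can be computed with $O(L^3/\varepsilon^2)$ operations and evaluations of $f$.*

**Proof.** Find $\nu$ as in (1). Give each arc of the chain the weight $\nu_x$ times its probability. This is a table of length $1$ and excess at most $1/t$, and its values are exactly the $v(i,k)$.

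Put $\zeta=\varepsilon/(tL^2)$. To *round* a table with $P$ segments, lower each weight to a multiple of $\zeta/(8P)$. As long as all $\nu_x\ge1/8$, each $\nu_x$ loses at most a fraction $\zeta$. The excess therefore grows by at most $2\zeta$.

Rounding also changes the distribution of the next segment, from any state, by at most $\zeta$ in total variation. At most $t+1$ segments are drawn, so the values change by at most $2\varepsilon/L^2$.

We round and thin the initial table. Then, while the length is at most $t$, we join, round and thin. There are $O(L)$ such stages, so every $\nu_x$ stays above $1/8$. The excess $\gamma_j$ of the rounded table of length $2^j$ satisfies
$$\gamma_0\le1/t+2\zeta,\qquad\gamma_{j+1}\le2\gamma_j+2\zeta,$$
whence $\gamma_j\le2^j(1/t+4\zeta)\le2^{j+1}/t$.

No table has more than $(m+nd^2)L^3=e^{O(L)}$ segments. Thus the tables are admissible, and the total time is $(m+nd^2)L^{O(1)}$, as required.

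By Lemmas 4.1 and 4.2, with high probability the values of the last table differ from the $v(i,k)$ by
$$O(L)\cdot O\big(\eta L^{15}+\varepsilon/L^2\big)=O(\varepsilon/L)\le\varepsilon/2 .$$
In the last table the rule always stops inside the first segment. We form the list of $i$ by drawing segments independently from those leaving $i$, in proportion to their weights. By Hoeffding's inequality and a union bound over $(i,k)$, this adds an error of at most $\varepsilon/2$. □

**Corollary 5.2** *For any Markov chain, each of the following can be done in time $(m+n\varepsilon^{-4})L^{O(1)}$.*

*(a) Given $f\in[0,1]^S$, compute every entry of $M^tf$ to within $\varepsilon$, with high probability.*

*(b) Given $A\subseteq S$, compute for every starting state the probability of hitting $A$ by time $t$, to within $\varepsilon$, with high probability.*

*(c) Given a window rule and a starting state, generate a stopping state and a stopping time whose joint distribution is within $2\varepsilon$ of the correct one in total variation.*

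**Proof.** Parts (a) and (b) are special cases of the theorem. For (c), apply the rule to a random segment from the list. Taking $f$ to be the indicator of any event shows that its probability is correct to within $\varepsilon$ plus the failure probability. □

The reward has to be chosen independently of the lists. For instance, after one step of the walk on a large complete graph, the ends of a short list form a set of tiny probability, which the list hits every time. For the same reason, (c) concerns one sample, averaged over the construction. Repeated samples from the same lists are not independent.

## 6 Optimal Stopping with a Deadline

Suppose that stopping at $i$ earns $g_i\in[0,1]$, and that we must stop within $k$ steps. The best expected reward, over all stopping rules, is $V_k(i)$, where
$$V_0=g,\qquad V_r=\max(g,\,MV_{r-1}).$$
Discounting can be included by adding an absorbing state with reward zero.

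**Theorem 6.1** *For any Markov chain and any $g\in[0,1]^S$, we can compute integers $\theta_i$ in time $(m\varepsilon^{-1}+n\varepsilon^{-4})L^{O(1)}$ so that, with high probability, the following holds for all $i\in S$ and $k\le t$. The threshold rule that stops at $j$ when at most $\theta_j$ steps are left, started at $i$ with $k$ steps left, earns at least $V_k(i)-\varepsilon$ in expectation. Moreover, $V_k(i)$ can be found to within $\varepsilon$ in further time $\varepsilon^{-2}L^{O(1)}$.*

We reach this rule through a sequence of randomized rules, adding to the reward a diminishing bonus for entropy. Entropy regularization of stopping problems is studied in [9], and quadratic convergence of regularized policy iteration in [4]. We need estimates that do not lose a factor of $t$, and we prove them directly.

For $\delta>0$ define, entrywise,
$$U_0^\delta=g,\qquad C_r^\delta=MU^\delta_{r-1},\qquad U_r^\delta=\delta\log\big(e^{g/\delta}+e^{C_r^\delta/\delta}\big).$$
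Put $U^0=V$ and $C^0_r=MV_{r-1}$. By induction, $U_r^\delta$ and $C_r^\delta$ are nondecreasing in $r$, and
$$\delta\log r\le C_r^\delta\le1+\delta\log r. \tag{12}$$

A *policy* $\kappa$ gives the probability $\kappa_r(i)$ of stopping at $i$ with $r\ge1$ steps left. Writing $\mathcal H$ for the binary entropy, define its regularized value by
$$J_0=g,\qquad J_r=\kappa_rg+(1-\kappa_r)MJ_{r-1}+\delta\mathcal H(\kappa_r).$$

**Lemma 6.2** *Let $r$ range over $1,\dots,t$.*

*(a) If $0\le\delta'\le\delta$, then $0\le C_r^\delta-C_r^{\delta'}\le(\delta-\delta')L$.*

*(b) Suppose that $|\hat C_r-C_r^\delta|\le\delta/8$ for all $r$, and let $\kappa_r=1/(1+e^{(\hat C_r-g)/\delta})$. Then $0\le U_r^\delta-J_r\le\delta/64$.*

**Proof.** For numbers $g$ and $C$, put $\kappa^*=1/(1+e^{(C-g)/\delta})$. For $\kappa\in[0,1]$ we have the identity
$$\kappa g+(1-\kappa)C+\delta\mathcal H(\kappa)=\delta\log\big(e^{g/\delta}+e^{C/\delta}\big)-\delta\,\mathrm{KL}(\kappa\,\|\,\kappa^*), \tag{13}$$
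where KL is the relative entropy of the two coins. It follows that $U_r^\delta$ is the maximum of $J_r$ over all policies. This is also true for $\delta=0$.

For a fixed policy, $J_r$ is an affine function of $\delta$. Its slope lies in $[0,\log(r+1)]$ by induction, since (13) gives $\mathcal H(\kappa)+(1-\kappa)\log r\le\log(r+1)$. Taking maxima and applying $M$ proves (a).

For (b), let $s(z)=\log(1+e^z)$. At a given state put $z=(g-C_r^\delta)/\delta$ and $\hat z=(g-\hat C_r)/\delta$, so that $\kappa^*=s'(z)$ and $\kappa_r=s'(\hat z)$. Between $z$ and $\hat z$ we have $s''\le s'\le e^{1/8}\kappa_r$. Hence
$$\mathrm{KL}(\kappa_r\,\|\,\kappa^*)=s(z)-s(\hat z)-s'(\hat z)(z-\hat z)\le\kappa_r/64 .$$
By (13),
$$U_r^\delta-J_r\le\kappa_r\,\frac\delta{64}+(1-\kappa_r)\,M\big(U_{r-1}^\delta-J_{r-1}\big),$$
and (b) follows by induction. □

**Proof of Theorem 6.1.** A *$\delta$-estimate* is a data structure that returns, for each $i$ and $1\le r\le t$, a number within $\delta/16$ of $C_r^\delta(i)$, in time $\varepsilon^{-2}L^{O(1)}$. By (12), the formula $16\log r$ is a $16$-estimate. We show how to turn a $\delta$-estimate into a $\delta'$-estimate, where
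$$\frac{\varepsilon}{4L}<\delta\le16,\qquad\delta'=\Big(1-\frac1{64L}\Big)\delta .$$

We first make the estimate monotone. Fix $i$, and let $z$ be a positive multiple of $\delta/16$ not exceeding $1+\delta L$. There are $O(L/\varepsilon)$ such numbers. By bisection, find $r_z\in\{0,\dots,t\}$ such that the estimate is at most $z$ at $r_z$ and greater than $z$ at $r_z+1$. Here we regard the estimate as $-\infty$ at $0$ and as $+\infty$ at $t+1$.

Since $C_r^\delta(i)$ is nondecreasing, it is at most $z+\delta/16$ for $r\le r_z$, and greater than $z-\delta/16$ for $r>r_z$. Therefore
$$\hat C_r(i)=\frac\delta{16}\,\big|\{z:\ r_z<r\}\big|$$
is within $\delta/8$ of $C_r^\delta(i)$.

Define $\kappa$ as in Lemma 6.2(b). For each $i$, it is a nonincreasing function of $r$ with $O(L/\varepsilon)$ values. We can implement it by drawing a uniform number at each visit and continuing if that number exceeds $\kappa_r(i)$. For each draw, the set of $r$ for which we continue is an interval. So $\kappa$ is a window rule, once each arc is split into $O(L/\varepsilon)$ parallel copies.

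Give this rule the reward
$$f(i,0)=g_i,\qquad f(i,r)=g_i+\delta\,\frac{\mathcal H(\kappa_r(i))}{\kappa_r(i)}\quad(r\ge1).$$
Its value satisfies the recursion for $J$, and so equals $J$. Since $\mathcal H(\kappa)/\kappa\le1+\log(1/\kappa)$, we have $0\le f\le1+2\delta+\hat C=O(L)$.

For each state $i$, add a new state $i^\circ$ with the outgoing transitions of $i$ and full windows. The value at $i^\circ$ with $r\ge1$ steps left is $(MJ_{r-1})(i)$.

Apply Theorem 5.1, with fresh randomness, to the reward $f$ scaled into $[0,1]$. An accuracy of order $\varepsilon/L^2$ suffices to estimate every $(MJ_{r-1})(i)$ to within $\delta/64$. By Lemma 6.2, these estimates are within $3\delta/64\le\delta'/16$ of $C_r^{\delta'}(i)$. We have obtained a $\delta'$-estimate.

The bisections take time $n\varepsilon^{-3}L^{O(1)}$, and Theorem 5.1 takes time $(m\varepsilon^{-1}+n\varepsilon^{-4})L^{O(1)}$. After $O(L^2)$ repetitions we have $\delta\le\varepsilon/(4L)$.

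By Lemma 6.2(a), the estimate is now within $\varepsilon/2$ of $MV_{r-1}$. Its maximum with $g$, which we call $\hat V_r$, is then within $\varepsilon/2$ of $V_r$. Put $\hat V_0=g$.

Finally, find by bisection $\theta_i\in\{0,\dots,t\}$ such that $\hat V_{\theta_i}(i)\le g_i+\varepsilon/2$, and either $\theta_i=t$ or $\hat V_{\theta_i+1}(i)>g_i+\varepsilon/2$. If $r>\theta_i$, then monotonicity gives $V_r(i)>g_i$, and so $V_r(i)=(MV_{r-1})(i)$. If $r\le\theta_i$, then $V_r(i)\le g_i+\varepsilon$. Thus $V$ is a martingale along the walk until the threshold rule stops, and at that moment the reward is at least $V-\varepsilon$. □

## 7 Limits on Accuracy

Linear systems in $M$ can be solved at a cost polylogarithmic in $1/\varepsilon$, whereas our bounds are polynomial in $1/\varepsilon$. Removing this difference would have a striking consequence, even for the rule that only counts steps.

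**Proposition 7.1** *Suppose that a given entry of $M^t$ can be computed to within $\varepsilon$, for every chain, in time $m^{1+o(1)}(t/\varepsilon)^{o(1)}$. Then one can decide whether a graph on $q$ vertices contains a triangle in time $q^{2+o(1)}$.*

**Proof.** Number the vertices $1,\dots,q$ and write $\sim$ for adjacency. The chain has states $s$ and $z$, an absorbing state, and states $(a,j)$ and $[b,l]$ for $1\le a,b,j,l\le q$. Its transitions are:

- $s\to(a,j)$ with probability $q^{-2}$, if $a\sim j$;
- $(a,j)\to(a,j-1)$ with probability $1$, if $j>1$;
- $(a,1)\to[b,q]$ with probability $1/q$, if $a\sim b$;
- $[b,l]\to[b,l-1]$ with probability $1-1/q$, if $l>1$;
- $[b,l]\to z$ with probability $1/q$, if $b\sim l$.

All remaining probability, including that from $z$, leads to the absorbing state. There are $O(q^2)$ transitions.

A walk from $s$ to $z$ corresponds to a sequence $j\sim a\sim b\sim l$. It has length $q+2+j-l$ and probability at least $q^{-4}/3$. So $(M^{q+2})_{sz}$ is zero if the graph has no triangle, and at least $q^{-4}/3$ otherwise. Take $\varepsilon=q^{-4}/7$. □

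The fastest known algorithms for detecting triangles in dense graphs use matrix multiplication and take time $q^{\omega+o(1)}$.

Two questions are not settled by this argument or by our algorithm. Can the whole distribution of the walk at time $t$ be written down, to a small constant error in total variation, in nearly linear time? And can the thresholds of the Lovász–Winkler rule for a prescribed target distribution be approximated as quickly as that rule can now be run?

## References

[1] A. Ahmadinejad, A. Jambulapati, A. Saberi and A. Sidford, Perron–Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications, *Proc. 30th ACM-SIAM Symposium on Discrete Algorithms* (2019). arXiv:1810.02348.

[2] A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford and S. Vadhan, Singular value approximation and sparsifying random walks on directed graphs, *Proc. 64th IEEE Symposium on Foundations of Computer Science* (2023).

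[3] M. Braverman, A. Rao, R. Raz and A. Yehudayoff, Pseudorandom generators for regular branching programs, *SIAM J. Computing* **43** (2014), 973–986.

[4] S. Cen, C. Cheng, Y. Chen, Y. Wei and Y. Chi, Fast global convergence of natural policy gradient methods with entropy regularization, *Operations Research* **70** (2022), 2563–2578.

[5] L. Chen, R. Peng and D. Wang, $\ell_2$-norm flow diffusion in near-linear time, *Proc. 62nd IEEE Symposium on Foundations of Computer Science* (2021). arXiv:2105.14629.

[6] T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani and J. Wang, Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions, *Proc. 59th IEEE Symposium on Foundations of Computer Science* (2018).

[7] M.B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A.B. Rao and A. Sidford, Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations, *Proc. 59th IEEE Symposium on Foundations of Computer Science* (2018).

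[8] M.B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford and A. Vladu, Faster algorithms for computing the stationary distribution, simulating random walks, and more, *Proc. 57th IEEE Symposium on Foundations of Computer Science* (2016). arXiv:1608.03270.

[9] Y. Dong, Randomized optimal stopping problem in continuous time and reinforcement learning algorithm, *SIAM J. Control and Optimization* **62** (2024).

[10] L. Lovász and P. Winkler, Efficient stopping rules for Markov chains, *Proc. 27th ACM Symposium on Theory of Computing* (1995), 76–82.

[11] L. Orecchia, S. Sachdeva and N.K. Vishnoi, Approximating the exponential, the Lanczos method and an $\tilde O(m)$-time spectral algorithm for balanced separator, *Proc. 44th ACM Symposium on Theory of Computing* (2012).

[12] R. Peng and D.A. Spielman, An efficient parallel solver for SDD linear systems, *Proc. 46th ACM Symposium on Theory of Computing* (2014).

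[13] T. Saranurak and D. Wang, Expander decomposition and pruning: faster, stronger, and simpler, *Proc. 30th ACM-SIAM Symposium on Discrete Algorithms* (2019).

[14] A. Sidford, M. Wang, X. Wu and Y. Ye, Variance reduced value iteration and faster algorithms for solving Markov decision processes, *Proc. 29th ACM-SIAM Symposium on Discrete Algorithms* (2018). arXiv:1710.09988.

[15] J.A. Tropp, User-friendly tail bounds for sums of random matrices, *Foundations of Computational Mathematics* **12** (2012), 389–434.

[16] D. Wiedemann, Solving sparse linear equations over finite fields, *IEEE Trans. Information Theory* **32** (1986), 54–62.
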